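# Generic Identifiability of Finite-Horizon Linear Quadratic Tracking with Process Noise from One Noisy Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant is steered toward an unknown target by a finite-horizon linear quadratic optimal feedback. Repeated runs are observed through a noisy output, which may be scalar. No input is measured, and the plant, the weights and the noise covariances are unknown. It is proved that, in the presence of process noise, the output means and covariances generically determine all these quantities among models of no larger order, up to changes of coordinates and a scaling of the cost. The result covers every controllable plant whose state matrix is invertible and not a multiple of the identity, every nonzero output matrix, every positive definite process noise covariance, and all positive definite weights outside a proper algebraic set. In this generality the horizon must exceed an explicit but very large function of the order $n$. For almost every model, a horizon of $3n^2+4n$ suffices among models with no more states and inputs. Consequences include a rank test for known plants, a convergence rate for moment matching, and generic recovery of a connected network of scalar agents with known, distinct dynamics from one agent. Without process noise, identifiability can fail however long the horizon is.

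## 1 Introduction

Inverse optimal control (IOC) goes back to Kalman [2] and asks which objective explains an observed behavior. In a laboratory, the state and the input of the expert may both be recorded. For a limb, a neural circuit or an unfamiliar swarm, one usually has a few noisy sensors, no record of the input, and an uncertain plant model. It is then unclear what the data can determine at all.

For finite-horizon linear quadratic problems, much of the theory uses measurements of the whole state [3,5,8]. Process and observation noise are handled together in [5], with known covariances. Partial measurements are treated in [4,10] for a known plant without process noise. Unknown dynamics are treated in [6] and, from continuous-time state and input trajectories, in [7]. Li, Yu, Fang and Chen [1] study linear quadratic tracking (LQT) with an unknown target and unknown noise covariances. They use a known plant and measurements of every state and input, and they leave partial state observation for future work.

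The closest formulation is that of Geadah et al. [9], who ask what noisy outputs alone reveal about the plant, the weights and the noise. They exhibit ambiguities for an infinite horizon. For a finite horizon, they derive equations that separate some parameters once the closed-loop matrices are given. This leaves open whether the outputs determine those matrices. For a time-varying system, realization theory does so at best up to a different change of coordinates at every instant.

This paper answers the finite-horizon question for generic weights and sufficiently long horizons. The output covariance first yields a realization of the state–costate system, in which the state is still mixed with the costate. The process noise separates the two. Its contribution is a rational function of the closed-loop modes, and the poles of that function locate the state. The argument builds on the state–costate viewpoint of [4], the modal solution of the Riccati recursion [12], and Abramov's method of comparing shifted poles [13].

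Three groups of results are obtained.

(i) Suppose that the plant is controllable, its state matrix is invertible and nonscalar, and the output matrix is nonzero. Then generic positive definite weights and any positive definite process noise covariance make the whole model identifiable, up to coordinates and cost scaling, at horizon $(8n+5)^n+5n$ (Theorem 1). Many singular covariances are also covered, and the initial state may be deterministic. For a known plant, this gives a necessary and sufficient test on the plant matrices alone (Corollary 1).

(ii) For almost every model, the horizon $3n^2+4n$ suffices when the numbers of states and inputs are known (Theorem 2). Given $M$ independent runs with finite fourth moments, moment matching over a compact parameter set has error $\mathcal O(M^{-1/2})$ for almost every model (Theorem 3).

(iii) Consider scalar agents with known, distinct poles other than $0$ and $1$ on a connected graph. For almost all weights, one agent reveals the Laplacian and all targets at the horizon in (i) (Corollary 2). Section 6 shows that process noise cannot be dropped from (i).

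*Notations:* $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the positive semidefinite and positive definite cones, and $e_i$ is the $i$th unit vector. Put $E=\begin{bmatrix}I_n\\0\end{bmatrix}$ and $J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}$. A real or complex matrix $U$ is symplectic if $U^\top JU=J$; transposes are never conjugated. Products and integer powers of vectors in $\mathbb C^n$ are componentwise. "Almost every" refers to Lebesgue measure.

## 2 Problem Formulation

As in [1], the expert observes its own state and solves

$$
\min\ \mathbb E\sum_{k=0}^{K}\big[(x_{k+1}-d)^\top Q(x_{k+1}-d)+u_k^\top Ru_k\big],\qquad x_{k+1}=Ax_k+Bu_k+w_k, \tag{1}
$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^p$. The observer records only

$$
y_k=Cx_k+v_k\in\mathbb R^m,\qquad k=0,\dots,K+1. \tag{2}
$$

**Assumption 1.** $A$ is invertible, $B$ has full column rank, $Q\in\mathbb S^n_+$ and $R\in\mathbb S^p_{++}$. The vectors $x_0,w_k,v_k$ are mutually independent and square integrable. The noises have zero mean, and $\operatorname{Cov}(w_k)=W$ for all $k$. The initial state has mean $\bar x_0$ and covariance $\Sigma_0$.

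A *model* is a tuple $\theta=(A,B,C,Q,R,d,W,\bar x_0,\Sigma_0)$ satisfying Assumption 1. Its *moment vector* $\mathbf m(\theta)$ consists of all $\mathbb Ey_k$ and all $\operatorname{Cov}(y_k,y_l)$ with $k<l$. It does not involve the covariances of the $v_k$, which may vary with $k$.

Put $G=BR^{-1}B^\top$. Define the symplectic matrix $S$ and two associated sequences by

$$
S=\begin{bmatrix}A^{-1}(I+GQ)&A^{-1}G\\A^\top Q&A^\top\end{bmatrix},\qquad X_t=E^\top S^tE,\qquad c_t=CX_t. \tag{3}
$$

The indices $s,t$ count the time remaining until $K+1$.

**Lemma 1.** Every $X_t$ with $t\ge0$ is invertible. For $0\le t<s\le K+1$,

$$
\operatorname{Cov}(y_{K+1-t},y_{K+1-s})=c_tg_s,\qquad g_s=\Xi_sc_s^\top, \tag{4}
$$

where

$$
\Xi_s-\Xi_{s+1}=X_s^{-1}WX_s^{-\top},\qquad \Xi_{K+1}=X_{K+1}^{-1}\Sigma_0X_{K+1}^{-\top}. \tag{5}
$$

Moreover, $\mathbb Ex_{K+1-t}=E^\top\zeta_t$ for a sequence satisfying

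$$
\zeta_{t+1}=S\Big(\zeta_t-\begin{bmatrix}0\\Qd\end{bmatrix}\Big),\qquad \zeta_0\in\operatorname{im}E. \tag{6}
$$

*Proof.* The optimal feedback is affine [1, Lemma 1]. Its closed-loop matrix is $F_k=(I+GP_{k+1})^{-1}A$, where $P_{K+1}=Q$ and $P_k=Q+A^\top P_{k+1}F_k$. Induction gives

$$
S^tE=\begin{bmatrix}I\\P_{K+1-t}-Q\end{bmatrix}X_t,\qquad X_{t+1}=F_{K-t}^{-1}X_t .
$$

Thus the vectors $\tilde x_t=X_t^{-1}(x_{K+1-t}-\mathbb Ex_{K+1-t})$ obey $\tilde x_t=\tilde x_{t+1}+X_t^{-1}w_{K-t}$. Taking $\Xi_t=\operatorname{Cov}(\tilde x_t)$ proves (4) and (5).

The mean $\bar x_k=\mathbb Ex_k$ is a noise-free optimal trajectory. It therefore satisfies $\bar x_{k+1}=A\bar x_k-G\mu_{k+1}$, with costate $\mu_k=Q(\bar x_k-d)+A^\top\mu_{k+1}$ and $\mu_{K+2}=0$. Stacking $\bar x_k$ and $A^\top\mu_{k+1}$ gives (6). ∎

**Definition 1.** Models $\theta,\theta'$ are *equivalent* if there are an invertible $T$, a scalar $\alpha>0$, and a vector $a$ with $Aa=a$ and $Ca=0$, such that

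$$
\begin{gathered}
A'=TAT^{-1},\quad C'=CT^{-1},\quad G'=\alpha^{-1}TGT^\top,\quad Q'=\alpha T^{-\top}QT^{-1},\\
W'=TWT^\top,\quad \Sigma_0'=T\Sigma_0T^\top,\quad d'=T(d+a),\quad \bar x_0'=T(\bar x_0+a).
\end{gathered}\tag{7}
$$

This is the change of coordinates $x'=T(x+a)$ together with a scaling of the cost, so equivalent models have equal moment vectors. The matrix $G$ determines $(B,R)$ up to a change of input basis.

The next two assumptions concern only the true model.

**Assumption 2.** $(A,B)$ is controllable, $A$ is not a multiple of $I$, $C\neq0$, and $Q\in\mathbb S^n_{++}$.

**Assumption 3.** $W\ne0$, $C[B\ \ W]\ne0$, and $CA^{-1}[B\ \ W]\ne0$.

Assumption 3 holds for every positive definite $W$. If $CB\ne0$ and $CA^{-1}B\ne0$, it holds for every nonzero $W$.

**Problem 1.** Decide whether $\mathbf m(\theta)$ determines $\theta$ up to equivalence, and estimate its class from $M$ independent runs of (2).

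**Remark 1.** Some weights must be excluded. If (1) is a direct sum of subproblems, their costs can be rescaled separately; compare [11]. When $A$ is a multiple of $I$ and $n\ge2$, simultaneous diagonalization of $Q$ and $G^{-1}$ always gives such a decomposition. This obstruction persists under full observation. The non-commutation hypothesis of [1, Theorem 1] does not exclude direct sums, and that theorem is not used here.

## 3 Identifiability analysis

### 3.1 Regular weights

The following facts are standard under Assumption 2 [14]. The equations

$$
P=Q+A^\top P(I+GP)^{-1}A,\qquad \hat P=G+A\hat P(I+Q\hat P)^{-1}A^\top
$$

have unique stabilizing solutions, which are positive definite and real-analytic in $(Q,R)$. The matrices $F=(I+GP)^{-1}A$ and $\hat F=A^\top(I+Q\hat P)^{-1}$ have the same eigenvalues $\lambda_1,\dots,\lambda_n$, with $0<|\lambda_i|<1$. On the column spaces of

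$$
\begin{bmatrix}I\\P-Q\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}-\hat P(I+Q\hat P)^{-1}\\I\end{bmatrix},
$$

the matrix $S$ acts as $F^{-1}$ and $\hat F$, respectively.

Suppose that the $\lambda_i$ are distinct, and put $\Lambda=\operatorname{diag}(\lambda)$. Then $S=U\operatorname{diag}(\Lambda^{-1},\Lambda)U^{-1}$ for a complex symplectic matrix $U$. Its blocks $U_{11},U_{12},U_{22}$ are invertible, with $F=U_{11}\Lambda U_{11}^{-1}$ and $\hat F=U_{22}\Lambda U_{22}^{-1}$. The matrices

$$
\Gamma=U_{11}^{-1}U_{12},\qquad \Omega=-U_{22}^{-1}U_{21}
$$

are symmetric, and $U^{-1}E=\begin{bmatrix}I\\\Omega\end{bmatrix}U_{22}^\top$. The off-diagonal blocks of $S$ give

$$
A^{-1}G=U_{11}(\Gamma\Lambda-\Lambda^{-1}\Gamma)U_{11}^\top,\qquad A^\top Q=U_{22}(\Lambda\Omega-\Omega\Lambda^{-1})U_{22}^\top. \tag{8}
$$

**Definition 2.** The weights $(Q,R)$ are *regular* for the plant $(A,B,C)$ if:

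(R1) $\prod_i\lambda_i^{\nu_i}\ne1$ for every nonzero $\nu\in\mathbb Z^n$ with $\max_i|\nu_i|\le8n+4$;

(R2) neither $CU_{11}$ nor $CU_{12}$ has a zero column;

(R3) $\Gamma$ has no zero diagonal entry, and $\Omega$ has no zero entry.

Condition (R1) makes the $\lambda_i$ distinct, and the other conditions do not depend on the choice of $U$. Condition (R2) says that $(CE^\top,S)$ is observable. Condition (R3) implies that $(S,E)$ is controllable.

**Proposition 1.** For every plant allowed by Assumptions 1 and 2, all $(Q,R)\in\mathbb S^n_{++}\times\mathbb S^p_{++}$ outside a proper algebraic set are regular.

*Proof.* Parametrize the weights by $P$ and $\tilde R=R+B^\top PB$:

$$
F=A-B\tilde R^{-1}B^\top PA,\qquad Q=P-A^\top PF,\qquad R=\tilde R-B^\top PB. \tag{9}
$$

The map $(Q,R)\mapsto(P,\tilde R)$ is continuous and injective, hence open. Let $\mathcal M$ consist of the triples $(P,\tilde R,\lambda)$ in which $P,\tilde R$ are complex symmetric, $\tilde R$ is invertible, and $\lambda$ lists $n$ distinct eigenvalues of $F$. The first claim is that $\mathcal M$ is irreducible.

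By Heymann's lemma and single-input pole placement [15], there is a matrix $N_\chi$, affine in the coefficients of a monic polynomial $\chi$, such that $A-BN_\chi A$ has characteristic polynomial $\chi$. Over any field, a square matrix is similar to its transpose through a symmetric matrix [16]. So there is an invertible symmetric $\tilde R_\chi$, rational in $\chi$, for which $\tilde R_\chi N_\chi B$ is symmetric. Then

$$
P_\chi=N_\chi^\top\tilde R_\chi B^\dagger+B^{\dagger\top}\tilde R_\chi N_\chi-B^{\dagger\top}\tilde R_\chi N_\chi BB^\dagger
$$

is symmetric and satisfies $B^\top P_\chi=\tilde R_\chi N_\chi$.

Taking $\chi$ with roots $\lambda$ maps a nonempty permutation-invariant Zariski open subset of $\mathbb C^n$ into $\mathcal M$. The image is connected and contains a whole fiber of the covering $(P,\tilde R,\lambda)\mapsto(P,\tilde R)$, whose base is connected. Hence the smooth variety $\mathcal M$ is connected, and so irreducible. The construction also shows that no relation excluded by (R1) holds identically.

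Choose $U$ over the function field of $\mathcal M$. Permutations of the $\lambda_i$ are automorphisms of this field that fix $S$. Consequently, in each of the following five families, either all members vanish identically or none does:

- the columns of $CU_{11}$;
- the columns of $CU_{12}$;
- the off-diagonal entries of $\Omega$;
- the diagonal entries of $\Gamma$;
- the diagonal entries of $\Omega$.

Every nonempty open set of positive definite weights gives a Zariski dense subset of $\mathcal M$. It suffices, for each family, to find such an open set on which some member is nonzero.

The first two families are nonzero because $C\ne0$ and $U_{11},U_{12}$ are invertible. If $\Omega$ is diagonal, (8) makes $A^\top Q$ symmetric. This fails on an open set because $A$ is not scalar.

For the last two families, choose a real $x$ with $B^\top x\ne0\ne B^\top A^{-\top}x$. Then choose $R$ so that $x^\top A^{-1}Gx\ne0$. For $Q=I+txx^\top$, the matrix $S/t$ tends to a rank-one matrix with this nonzero trace. Thus some $\lambda_i$ is real on an open set of weights. If $l^\top$ and $r^\top$ are corresponding real left eigenvectors of $F$ and $\hat F$, then

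$$
\lambda_il^\top A^{-1}Gl=l^\top B\tilde R^{-1}B^\top l>0,\qquad r^\top A^\top Qr=\lambda_ir^\top(Q+Q\hat PQ)r\ne0 .
$$

The first inequality uses controllability. By (8), $\Gamma_{ii}\Omega_{ii}\ne0$.

Irregular weights therefore come from a proper subvariety of the $(P,\tilde R)$-space. Its image under (9) has smaller dimension than the space of weights. ∎

**Remark 2.** For distinct eigenvalues, (8) shows that $\Gamma_{ii}=0$ and $\Omega_{ij}=0$ mean, respectively,

$$
\operatorname{adj}(\lambda_iI-F)A^{-1}G\operatorname{adj}(\lambda_iI-F)^\top=0,\qquad \operatorname{adj}(\lambda_iI-\hat F)A^\top Q\operatorname{adj}(\lambda_jI-\hat F)^\top=0 .
$$

Failure of (R1) or of observability is also a polynomial condition. After the roots $\lambda_i$ are eliminated, irregularity is an algebraic condition on $(F,\hat F,Q,G)$. Hence, if one member of a connected real-analytic family of weights is regular, almost every member is.

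### 3.2 Poles of the noise contribution

In this subsection the weights are regular and $m=1$. For $z\in(\mathbb C\setminus\{0\})^n$, put $D=\operatorname{diag}(z)$ and define

$$
\begin{gathered}
S(z)=U\operatorname{diag}(D^{-1},D)U^{-1},\qquad Y(z)=I+\Gamma D\Omega D,\qquad \tau(z)=\det Y(z),\\
X(z)=E^\top S(z)E=U_{11}Y(z)D^{-1}U_{22}^\top,\qquad c(z)=CX(z).
\end{gathered}\tag{10}
$$

Then $S(\lambda^jz)=S^jS(z)$ and $X_s=X(\lambda^s)$. For a symmetric matrix $Z$, put $X^Z(z)=[I\ \ Z]S(z)E$. Two elementary facts will be used.

(F1) By the Cauchy–Binet formula, all minors of a product $N_1S(z)N_2$ with constant $N_1,N_2$ are Laurent polynomials with exponents in $\{-1,0,1\}$.

(F2) A Laurent polynomial with exponents in $[-4n-2,4n+2]$ is zero if it vanishes at $\lambda^s$ for $(8n+5)^n$ consecutive integers $s$. Indeed, (R1) makes the Vandermonde system for its coefficients nonsingular.

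Fix an irreducible factor $\pi$ of $\tau$ with $\pi(0)=1$. Since $|\lambda_i|<1$, the polynomials $\pi(\lambda^jz)$ with $j\in\mathbb Z$ are pairwise coprime. Those with $j\ne0$ are also coprime to $\pi(-z)$. A rational function *has a pole at index $j$* if $\pi(\lambda^jz)$ divides the reduced denominator of one of its entries.

Call a row function *active* if it is a nonzero constant, or if it equals $[\rho_1\ \ \rho_2]S(z)E$ for constant rows with $\rho_2\ne0$. The upper right blocks of $S$ and $S^{-1}$ are $A^{-1}G$ and $-GA^{-\top}$. Thus $c(\lambda z)$ is active if $CA^{-1}B\ne0$, and $c(\lambda^{-1}z)$ is active if $CB\ne0$.

**Lemma 2.**

(a) Either $\tau=\pi$, or $\tau(z)=\pi(z)\pi(-z)$ with two distinct factors.

(b) If $\pi(\lambda^jz)$ divides $\det X^Z(z)$, then $[I\ \ Z]=T_0E^\top S^j$ for an invertible $T_0$. If $j=0$, then $Z=0$ and $T_0=I$.

(c) Let $\rho,\tilde\rho$ be active, let $b$ be a nonzero vector, and let $V$ be a nonzero symmetric matrix. Then $\rho X^{-1}b$ and $\rho X^{-1}VX^{-\top}\tilde\rho^\top$ have a pole at index $0$ and at no other index.

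*Proof.* (a) The polynomial $\tau$ is even and, by (F1), has degree at most two in each variable. On the $i$th axis it equals $1+\Gamma_{ii}\Omega_{ii}z_i^2$. Put $\tau_1=\pi$ if $\pi$ is even, and $\tau_1(z)=\pi(z)\pi(-z)$ otherwise. Then $\tau=\tau_1\tau_2$ with both factors even.

Restriction to the axes shows that each variable occurs with degree two in one factor, and hence not at all in the other. If $\tau_2\ne1$, take $z_i$ from $\tau_1$ and $z_j$ from $\tau_2$. On their coordinate plane,

$$
\tau=(1+\Gamma_{ii}\Omega_{ii}z_i^2)(1+\Gamma_{jj}\Omega_{jj}z_j^2).
$$

By (10), the coefficient of $z_iz_j$ is $2\Gamma_{ij}\Omega_{ij}$, so $\Gamma_{ij}=0$. The coefficient of $z_i^2z_j^2$ is then $\Gamma_{ii}\Gamma_{jj}(\Omega_{ii}\Omega_{jj}-\Omega_{ij}^2)$. This contradicts (R3).

(b) Write $[I\ \ Z]U=[U_1\ \ U_2]$. Since $Z$ is symmetric and $U$ is symplectic, $U_1U_2^\top$ is symmetric. Also

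$$
X^Z(z)=(U_1+U_2D\Omega D)D^{-1}U_{22}^\top .
$$

The polynomial $\det(U_1+U_2D\Omega D)$ is even and has degree at most two in each variable. It is nonzero because $X^Z(1,\dots,1)=I$. By (a), it is divisible by $\tau(\lambda^jz)$, and the quotient must be a nonzero constant.

So $U_1$ is invertible and $\Gamma'=U_1^{-1}U_2$ is symmetric. Comparing the quadratic terms gives $\Gamma'_{ik}\Omega_{ik}=\lambda_i^j\lambda_k^j\Gamma_{ik}\Omega_{ik}$. Thus $\Gamma'=\Lambda^j\Gamma\Lambda^j$, which is the assertion with $T_0=U_1\Lambda^jU_{11}^{-1}$.

(c) By (a), the $i$th axis contains a zero $z^{(i)}$ of $\pi$. There $\partial\tau/\partial z_i\ne0$, and $\ker Y^\top$ is spanned by $e_i$. Near $z^{(1)}$, the set $\{\pi=0\}$ is therefore a connected smooth patch with coordinates $z_2,\dots,z_n$.

On this patch, $\ker Y^\top$ is spanned by a holomorphic vector $\ell$ with $\ell_1=1$ and $\ell=-D\Omega D\Gamma\ell$. For $i\ge2$,

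$$
\ell_i=-z_i\big(\Omega_{i1}\Gamma_{11}z^{(1)}_1+o(1)\big).
$$

By (R3), $\ell_2,\dots,\ell_n$ are local coordinates. Hence no nonzero linear or quadratic form vanishes identically on $\ell$.

The vector $\Gamma\ell$ is nonzero and satisfies $Y\Gamma\ell=\Gamma Y^\top\ell=0$. Thus $\operatorname{adj}Y=\kappa\Gamma\ell\ell^\top$ with $\kappa\ne0$. The polynomial matrix $\tau X^{-1}=U_{22}^{-\top}D(\operatorname{adj}Y)U_{11}^{-1}$ therefore satisfies

$$
\rho\,(\tau X^{-1})=\varphi_\rho\,\ell^\top U_{11}^{-1},\qquad \varphi_\rho=\kappa\rho U_{22}^{-\top}D\Gamma\ell, \tag{11}
$$

on the patch, away from the coordinate hyperplanes.

Next, $\varphi_\rho\not\equiv0$ for every active row. If $\rho$ is constant, choose $i$ with $\rho U_{22}^{-\top}e_i\ne0$. At $z^{(i)}$, the matrix $D\operatorname{adj}Y$ is a nonzero multiple of $\Gamma_{ii}e_ie_i^\top$. So $\rho(\tau X^{-1})$ does not vanish identically on the irreducible hypersurface $\{\pi=0\}$, nor on the patch. For the other active rows, use

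$$
S(z)EU_{22}^{-\top}D\Gamma\ell=U\begin{bmatrix}\Gamma\ell\\-\ell\end{bmatrix}=\begin{bmatrix}0\\-U_{11}^{-\top}\ell\end{bmatrix}.
$$

This gives $\varphi_\rho=-\kappa\rho_2U_{11}^{-\top}\ell\not\equiv0$.

By (11), neither $\tau\rho X^{-1}b$ nor $\tau^2\rho X^{-1}VX^{-\top}\tilde\rho^\top$ vanishes identically on the patch. Both are Laurent polynomials, and neither is divisible by $\pi$. ∎

Fix a nonzero $\xi\in\mathbb R^n$ and write $f_V(z)=X(z)^{-1}VX(z)^{-\top}\xi$. Put

$$
K_n=(8n+5)^n+5n .
$$

**Lemma 3.**

(a) If $\eta$ is rational and $\eta(z)-\eta(\lambda z)$ has a pole at no more than one index, then $\eta$ has a pole at no index.

(b) Let $K\ge K_n$, let $X^Z(\lambda^s)$ be invertible for $s\ge0$, and put $f=f_W-(X^Z)^{-1}W'(X^Z)^{-\top}\xi$. Suppose that vectors $\eta_{4n},\dots,\eta_{K+1}$ satisfy $c_s\eta_s=0$, and that $\eta_s-\eta_{s+1}=f(\lambda^s)$ for $4n\le s\le K$. Then some rational function $\eta$ satisfies

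$$
\eta(z)-\eta(\lambda z)=f(z),\qquad c(z)\eta(z)=0. \tag{12}
$$

*Proof.* (a) This is the argument of [13]. Suppose that $j_1\le j_2$ are the least and greatest indices at which $\eta$ has a pole. Then the difference has poles at both $j_1$ and $j_2+1$.

(b) Consider the following $n+1$ equations in $n$ unknowns:

$$
c(\lambda^lz)\eta=c(\lambda^lz)\sum_{i=0}^{l-1}f(\lambda^iz),\qquad l=0,\dots,n. \tag{13}
$$

At $z=\lambda^s$ they have the solution $\eta_s$, for $4n\le s\le K+1-n$. The determinant of their augmented matrix vanishes at these points. Multiply it by $\prod_{i<n}\det X(\lambda^iz)^2\det X^Z(\lambda^iz)^2$ and expand along the last column. By (F1), the result is a Laurent polynomial with exponents of modulus at most $4n+2$. By (F2), it is zero.

The first $n$ equations are independent over the rational functions. Indeed,

$$
c(\lambda^lz)U_{22}^{-\top}D=CU_{11}\Lambda^{-l}+CU_{12}\Lambda^lD\Omega D ,
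$$

and at $z=0$ these rows form a Vandermonde matrix with nonzero column scalings. So (13) has a unique rational solution $\eta(z)$.

The equations with $l=1,\dots,n$ say that $\eta(z)-f(z)$ solves the first $n$ equations at $\lambda z$. It therefore equals $\eta(\lambda z)$. The equation with $l=0$ is $c\eta=0$. ∎

**Lemma 4.**

(a) Let $S'$ be symplectic of size $2n$, and suppose that $C'E^\top S'^tE=c_t$ for $0\le t<4n$. Then this holds for all $t\ge0$, $C'=C$, and

$$
S'=\Theta S\Theta^{-1},\qquad \Theta=\begin{bmatrix}I&Z\\0&\alpha I\end{bmatrix},\qquad Z=Z^\top,\quad CZ=0,\quad\alpha\ne0. \tag{14}
$$

The matrix $\Theta$ is unique, and $X'_t=X^Z(\lambda^t)$.

(b) Suppose that $g_{4n},\dots,g_{K+1}$ span $\mathbb R^n$. Let $\theta'$ have order at most $n$ and satisfy $\mathbf m(\theta')=\mathbf m(\theta)$. Then $\theta'$ has order $n$. After a linear change of its state coordinates, (a) applies and $g'_s=g_s$ for $2n\le s\le K+1$.

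*Proof.* (a) By the Cayley–Hamilton theorem, two systems of order $2n$ that share $4n$ Markov parameters share all of them. The realization $(CE^\top,S,E)$ is minimal, and minimal realizations are related by a unique similarity [15]. Thus $S'=\Theta S\Theta^{-1}$, with $\Theta E=E$ and $CE^\top\Theta=CE^\top$.

The skew form $\Theta^\top J\Theta$ is invariant under $S$ and vanishes on $\operatorname{im}E$. Since the eigenvalues of $S$ are distinct, invariance gives

$$
U^\top\Theta^\top J\Theta U=\begin{bmatrix}0&\Delta\\-\Delta&0\end{bmatrix}
$$

with $\Delta$ diagonal. Vanishing on $\operatorname{im}E$ gives $\Delta\Omega=\Omega\Delta$, so $\Delta=\alpha I$ by (R3). Hence $\Theta^\top J\Theta=\alpha J$, and (14) follows by comparing blocks.

(b) By observability, any $2n$ consecutive rows $c_t$ have rank $n$. So the covariance block $[c_tg_s]_{t<4n\le s}$ has rank $n$. Its other factorization $[c'_tg'_s]$ must have inner dimension $n$, and $c'_tT=c_t$ for $t<4n$ with an invertible $T$. Change the state of $\theta'$ to $T^{-1}x'$. Then (a) applies, and (4) with $t<2n$ gives $g_s'=g_s$. ∎

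### 3.3 Identifiability from one output

The matrix $Z$ in (14) mixes the costate into the state. The next theorem shows that process noise forces it to vanish.

**Theorem 1.** Let $\theta$ satisfy Assumptions 1–3 with regular weights, and let $K\ge K_n$. Then every model $\theta'$ of order at most $n$ with $\mathbf m(\theta')=\mathbf m(\theta)$ is equivalent to $\theta$.

*Proof.* Choose $\beta\in\mathbb R^m$ such that $\beta^\top C$ satisfies (R2) and Assumption 3. Only finitely many proper subspaces must be avoided. In Steps 1–3, the output is $\beta^\top y_k$, and $C$ stands for $\beta^\top C$.

*Step 1: the covariance has full rank.* Suppose that some $\xi\ne0$ is orthogonal to $g_{4n},\dots,g_{K+1}$. By (5), Lemma 3(b) applies to $\eta_s=\Xi_s\xi$, with $Z=0$ and $W'=0$. It gives $f_W=\eta(z)-\eta(\lambda z)$.

By Lemma 2(c), $f_W$ has a pole at exactly one index. This contradicts Lemma 3(a). Hence Lemma 4(b) applies, and its coordinates are used from now on.

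*Step 2: only a time shift remains.* Fix $\xi\ne0$. Lemma 3(b), applied to $\eta_s=(\Xi_s-\Xi'_s)\xi$, gives (12). If no $\pi(\lambda^jz)$ divided $\det X^Z$, then $f$ would again have a pole at exactly one index. So Lemma 2(b) gives $j$ and $T_0$ with $X^Z(z)=T_0X(\lambda^jz)$. Consequently,

$$
f(z)=f_W(z)-f_{\tilde W}(\lambda^jz),\qquad \tilde W=T_0^{-1}W'T_0^{-\top}.
$$

Define

$$
\sigma(z)=\sum_{i=0}^{j-1}f_{\tilde W}(\lambda^iz)\quad(j\ge0),\qquad \sigma(z)=-\sum_{i=j}^{-1}f_{\tilde W}(\lambda^iz)\quad(j<0).
$$

Then $(\eta-\sigma)(z)-(\eta-\sigma)(\lambda z)=f_{W-\tilde W}(z)$. By Lemma 3(a), $\eta-\sigma$ has a pole at no index. By Lemma 2(c), $\tilde W=W$.

Since $c\eta=0$, the function $c\sigma$ also has a pole at no index. Its $i$th summand can have a pole only at index $i$. Therefore, for every $i$ occurring in $\sigma$,

$$
c(\lambda^{-i}z)f_W(z)\ \text{ has no pole at index }0. \tag{15}
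$$

*Step 3: the shift is zero.* Suppose that $j<0$, and take $i=-1$. If $CA^{-1}B\ne0$, then $c(\lambda z)$ is active, and (15) contradicts Lemma 2(c). Otherwise $c(\lambda z)=CA^{-1}X(z)$, and the function in (15) is $\xi^\top X^{-1}WA^{-\top}C^\top$. Assumption 3 gives $CA^{-1}W\ne0$, so this function also has a pole.

Suppose that $j>0$. For $i=0$, the function in (15) is $\xi^\top X^{-1}WC^\top$. Thus $CW=0$, and Assumption 3 gives $CB\ne0$. If $j\ge2$, the case $i=1$ contradicts Lemma 2(c). If $j=1$, then

$$
[C\ \ 0]S^{-1}=C[I\ \ Z]S^{-1}=[CT_0\ \ 0],
$$

which forces $CB=0$. Hence $j=0$, $Z=0$ and $W'=W$.

*Step 4: the remaining parameters.* With $Z=0$, equations (3) and (14) give $A'=A$, $G'=G/\alpha$ and $Q'=\alpha Q$. In particular, $\alpha>0$.

By (5), $\Xi_s-\Xi_s'$ is constant. It is annihilated by $2n$ consecutive rows $c_s$, so it is zero. Thus $\Sigma_0'=\Sigma_0$.

Return now to the full output matrices. The covariances of $y_{K+1}$ with $\beta^\top y_{K+1-s}$ give $Cg_s=C'g_s$ for $s\ge4n$, so $C'=C$.

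Finally, put $\delta_t=\zeta_t'-\zeta_t$. Equality of the output means gives $CE^\top\delta_t=0$, while (6) gives $\delta_{t+1}-\delta_t=S^t(\delta_1-\delta_0)$. By observability, $\delta_t$ is constant, say $\delta_t=Ea$. Then $Ca=0$, and the two block rows of (6) yield

$$
Q(a+d-d')=0,\qquad Aa=a .
$$

Here the cost of $\theta'$ has first been rescaled so that $\alpha=1$. Thus $d'=d+a$ and $\bar x_0'=\bar x_0+a$, which proves (7). ∎

The observation noise is determined as well, since $\operatorname{Cov}(v_k)=\operatorname{Cov}(y_k)-C\operatorname{Cov}(x_k)C^\top$.

**Corollary 1 (known plant).** Under the hypotheses of Theorem 1, suppose that $(A,B,C)$ is known. The moment vector determines $d$, and determines $(Q,R)$ up to a common factor, if and only if both conditions below hold:

(i) $\Delta=0$ is the only matrix with $\Delta A=A\Delta$, $C\Delta=0$ and $\Delta\operatorname{im}B\subseteq\operatorname{im}B$;

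(ii) $\operatorname{rank}\begin{bmatrix}A-I\\C\end{bmatrix}=n$.

In that case it also determines $W$, $\bar x_0$ and $\Sigma_0$. Both conditions hold if $(C,A)$ is observable.

*Proof.* For equivalent models with the same plant, $\Delta=T-I$ satisfies the relations in (i). Thus (i) gives $T=I$, and (ii) gives $a=0$.

If (ii) fails, some $a\ne0$ changes the target. If a nonzero $\Delta$ satisfies the relations in (i), then $T=I+\epsilon\Delta$ gives an equivalent model with the same plant for all small $\epsilon$. If all resulting state weights were proportional to $Q$, then $\Delta^\top Q\Delta$ would be too. This is impossible, since $\Delta$ is nonzero and singular while $Q$ is positive definite.

The last assertion follows from $CA^k\Delta=0$ and the Hautus test. ∎

These are linear rank tests that can be made before any data are collected. Conditions checkable in advance are requested in [1], in the remark following its Theorem 1.

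### 3.4 A quadratic horizon

The bound $K_n$ covers all the plants and noise covariances allowed above. Excluding a null set gives a much shorter horizon.

**Theorem 2.** Fix $n\ge2$, $1\le p\le n$, $m\ge1$ and $K\ge3n^2+4n$. Consider $(A,B,C,Q,R,W,\Sigma_0)$ with the last four matrices positive definite. For almost every such tuple, and for all $d$ and $\bar x_0$, every model with at most $n$ states, at most $p$ inputs and the same moment vector is equivalent to $\theta$.

*Proof.* Until the last line, use only the first output and call its row $C$. By Proposition 1, one may assume Assumption 2, regularity, and $CB\ne0\ne CA^{-1}B$. The vectors $g_{4n},\dots,g_{6n-1}$ span $\mathbb R^n$ when $W=0$ and $\Sigma_0$ is invertible. They therefore do so for almost every $(W,\Sigma_0)$, and Lemma 4(b) applies.

Put $\mathcal I=\{2n,\dots,K-1\}$, so that $|\mathcal I|\ge3n^2+2n$. For $s\in\mathcal I$ and $l=1,2$, the two models share the numbers

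$$
h_{s,l}=c_{s+l}g_s-c_sg_{s+l}=c_{s+l}\Big(\sum_{t=s}^{s+l-1}X_t^{-1}WX_t^{-\top}\Big)c_s^\top .
$$

The last expression is linear in $W$ and makes sense for all $s\ge0$. With $b=WC^\top$ and $\psi_s=c_{s+1}X_s^{-1}$,

$$
h_{s,1}=\psi_sb,\qquad\text{and if }b=0,\quad h_{s,2}=c_{s+2}X_{s+1}^{-1}WX_{s+1}^{-\top}c_s^\top. \tag{16}
$$

Primed quantities are formed with $X^Z(\lambda^s)$ and $W'$.

*Step 1: infinite sequences.* Suppose that $b\ne0$ and $h_{s,1}=h'_{s,1}$ for all $s\ge0$. By (F1) and (F2),

$$
c(\lambda z)X^{-1}b=c(\lambda z)(X^Z)^{-1}b' .
$$

The left side has a pole at index $0$. Lemma 2(b) gives $Z=0$, and Lemma 2(c) then gives $b'=b$.

Likewise, suppose that $W\ne0$, $WC^\top=W'C^\top=0$, and $h_{s,2}=h'_{s,2}$ for all $s\ge0$. The same argument, with the active rows $c(\lambda z)$ and $c(\lambda^{-1}z)$, gives $Z=0$ and $W'=W$. Only symmetry of $W,W'$ is needed here.

*Step 2: the window $\mathcal I$ suffices for ranks.* Let $\mathcal S$ be the irreducible variety of matrices (3), where $A$ is complex and invertible, $G,Q$ are complex symmetric, and $\operatorname{rank}G\le p$. Equivalently, $\mathcal S$ consists of the symplectic matrices whose lower right block is invertible and whose upper right block has rank at most $p$. With $S\in\mathcal S$, define the irreducible varieties

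$$
\mathcal V_1=\{(S,C,b)\},\qquad \mathcal V_2=\{(S,C,W):C\ne0,\ W=W^\top,\ WC^\top=0\}.
$$

Since $\dim\mathcal S\le2n^2+n$, both have dimension at most $|\mathcal I|$.

Let $H=\begin{bmatrix}X_1&0\\A^\top Q&X_1^{-\top}\end{bmatrix}$. This is the block lower triangular symplectic matrix with $HE=SE$. Consider the substitution

$$
S\mapsto\tilde S=H^{-1}SH,\qquad C\mapsto CX_1,\qquad b\mapsto X_1^{-1}b,\qquad W\mapsto X_1^{-1}WX_1^{-\top}. \tag{17}
$$

It preserves the rank of the upper right block. The lower right block of $\tilde S$ is invertible when $Q=0$, and hence generically. The substitution is injective, because $H^{-1}E=\tilde S^{-1}E$ determines $H$. It is therefore a birational self-map of each $\mathcal V_l$. Its effect is

$$
c_s\mapsto c_{s+1},\qquad h_{s,l}\mapsto h_{s+1,l},\qquad \psi_s\mapsto\psi_{s+1}X_1,\qquad S^sE\mapsto H^{-1}S^{s+1}E .
$$

Consider three sequences indexed by $s\ge0$: the differentials of $(c_s,h_{s,1})$ on $\mathcal V_1$, the differentials of $(c_s,h_{s,2})$ on $\mathcal V_2$, and the tensors $\psi_s\otimes S^sE$. By (17), the generic rank of $r$ consecutive terms does not depend on where they start. If this rank is the same for $r$ and $r+1$, then adjacent windows of length $r$ have the same span, and so all such windows do. Thus the rank grows strictly until it reaches its final value.

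For the first two sequences, that value is at most $\dim\mathcal V_l$. For the third it is at most $2n^2$, by the Cayley–Hamilton theorem. Hence, at a generic point, the terms with $s\in\mathcal I$ span the whole sequence in each case.

In particular, the rows $\psi_s$ with $s\in\mathcal I$ have rank $n$. Indeed, $\psi_sb=0$ on $\mathcal I$ implies $\psi_sb=0$ for all $s$, and then $b=0$ by (F2) and Lemma 2(c).

*Step 3: each lag leaves finitely many candidates.* Consider the rational map $(c_s,h_{s,l})_{s\in\mathcal I}$ on $\mathcal V_l$. Take a generic real point with positive definite regular weights. By Step 2, all terms with $s\ge0$ are constant along the local real level manifold through it. By Lemma 4(a) and Step 1, only $\alpha$ can vary on that manifold. The generic corank is thus one. By the theorem on fiber dimension [17], the entire fiber through a generic point is one-dimensional.

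Call a real symmetric $Z$ with $CZ=0$ *feasible* if the matrices $S'$ in (14) lie in $\mathcal S$ and all $X^Z(\lambda^s)$ with $s\ge0$ are invertible. Every competing model has a feasible $Z$.

Each pair $(Z,b')$ with feasible $Z$ that reproduces $h_{s,1}$ on $\mathcal I$ gives a curve in the fiber, as $\alpha$ varies. Different pairs give disjoint curves, because $\Theta$ is unique. The same applies to pairs $(Z,W')$ on $\mathcal V_2$. For almost every $(A,B,C,Q,R)$, it follows that:

(A) for almost every $b$, only finitely many feasible pairs $(Z,b')$ satisfy $\psi'_sb'=\psi_sb$ on $\mathcal I$;

(B) there is a real symmetric $W_0$ with $W_0C^\top=0$ such that only finitely many feasible pairs $(Z,W_0')$ with $W_0'C^\top=0$ reproduce $h_{s,2}(W_0)$ on $\mathcal I$.

*Step 4: the two lags together leave one candidate.* Fix such $(A,B,C,Q,R)$ and $W_0$. For a feasible $Z\ne0$, the vectors $b$ that satisfy $\psi_sb=\psi_s'b'$ on $\mathcal I$ for some $b'$ form a subspace.

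This subspace is proper. Otherwise $\psi_s=\psi'_sT$ on $\mathcal I$ for some matrix $T$, which is invertible by Step 2. Then

$$
\psi_sT^{-1}[I\ \ Z]S^sE=c_{s+1}=\psi_sE^\top S^sE,\qquad s\in\mathcal I .
$$

Equality of the outer terms is a linear relation in $\psi_s\otimes S^sE$, so it holds for all $s$. Thus $\psi_s=\psi_s'T$ for all $s$, and Step 1 gives $Z=0$, a contradiction.

Consequently, for almost every $b$, no nonzero $Z$ occurs in both (A) and (B). Fix such a $b$ and a pair $(Z,b')$ from (A) with $Z\ne0$. Among the symmetric $W$ with $WC^\top=b$, consider those whose $h_{s,2}$ is reproduced on $\mathcal I$ by $Z$ and some symmetric $W'$ with $W'C^\top=b'$. They form an affine subspace. It cannot contain both $W$ and $W+W_0$, since subtraction would place $Z$ in (B). It is therefore a null subset of $\{W:WC^\top=b\}$.

The set of models having a competitor with $Z\ne0$ is semialgebraic, so it is null by Fubini's theorem. When $Z=0$, the rank of the $\psi_s$ gives $b'=b$. All pairs $(0,W_0+t(W'-W))$ then occur in (B), and finiteness forces $W'=W$. Step 4 of the proof of Theorem 1 now gives equivalence. ∎

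## 4 Identification algorithm

### 4.1 Moment matching

Two settings are considered.

(S1) The plant is known and satisfies Assumption 2, and $K\ge K_n$.

(S2) The plant is unknown, $n\ge2$ and $p$ are known, and $K\ge3n^2+4n$.

Let $\mathcal P$ be the corresponding open parameter set, in which $Q,R,W,\Sigma_0$ are positive definite. Let $\mathcal K\subset\mathcal P$ be a compact set containing the true model.

**Algorithm 1.** Inverse LQT from outputs.

1. From $M$ independent, identically distributed runs, form the vector $\hat{\mathbf m}$ of sample means and sample covariances at distinct times.
2. Choose a measurable minimizer $\hat\theta$ of $\|\mathbf m(\theta')-\hat{\mathbf m}\|$ over $\theta'\in\mathcal K$.

No noise covariance is supplied to the algorithm. The second step is a nonconvex problem, and the result below concerns its global minimizers.

### 4.2 Error analysis

Let $[\theta]$ be the set of models in $\mathcal P$ that are equivalent to $\theta$.

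**Theorem 3.** In either setting, for almost every $\theta\in\mathcal P$ and every compact $\mathcal K\subset\mathcal P$ containing it, there is a finite constant $\kappa$ such that

$$
\operatorname{dist}(\hat\theta,[\theta])\le\kappa\,\|\hat{\mathbf m}-\mathbf m(\theta)\|. \tag{18}
$$

The left side tends to zero almost surely as $M\to\infty$. If $x_0,w_k,v_k$ have finite fourth moments, its expectation is $\mathcal O(M^{-1/2})$.

*Proof.* For almost every $\theta$, the level set of $\mathbf m$ through $\theta$ is $[\theta]$, by Proposition 1 and Theorems 1 and 2. Since $\mathbf m$ is rational, its Jacobian also has maximal rank at almost every $\theta$.

Each member of $[\theta]$ is the image of $\theta$ under a diffeomorphism of $\mathcal P$ that preserves $\mathbf m$. This diffeomorphism is (7), combined with a change of input basis. In setting (S2), $a=0$ for almost every $A$. The rank is therefore maximal along all of $[\theta]$.

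By the constant rank theorem,

$$
\operatorname{dist}(\theta',[\theta])\le\kappa'\|\mathbf m(\theta')-\mathbf m(\theta)\|
$$

on a neighborhood of the compact set $[\theta]\cap\mathcal K$. On the rest of $\mathcal K$, the norm on the right is bounded away from zero. So the inequality holds on all of $\mathcal K$ with a larger $\kappa'$.

Minimality gives $\|\mathbf m(\hat\theta)-\mathbf m(\theta)\|\le2\|\hat{\mathbf m}-\mathbf m(\theta)\|$, which proves (18). The last two assertions follow from the strong law of large numbers and, under finite fourth moments, from $\mathbb E\|\hat{\mathbf m}-\mathbf m(\theta)\|^2=\mathcal O(M^{-1})$. ∎

## 5 Multi-agent LQT formation observed through one agent

Consider the formation cost of [1] for $n\ge2$ scalar agents:

$$
A=\operatorname{diag}(a_j),\quad B=\operatorname{diag}(b_j),\quad Q=L+I,\quad R=\operatorname{diag}(\phi),\quad C=e_1^\top. \tag{19}
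$$

Here $L$ is the Laplacian of an undirected graph with positive edge weights. The $a_j$ and $b_j$ are known. The graph, its weights, $\phi$ and the targets are unknown, and only agent 1 is observed.

**Corollary 2.** Suppose that the $a_j$ are distinct and different from $0$ and $1$, all $b_j$ are nonzero, and $K\ge K_n$. For every connected graph, almost all positive edge weights and $\phi$, and every $W\ne0$, the moment vector determines $(L,\phi,d)$ uniquely among models of the form (19).

*Proof.* Assumptions 2 and 3 hold. By Remark 2, regularity needs to be shown for only one choice of weights on the given graph.

Write $G=\operatorname{diag}(\gamma_j)$. By (3), an eigenvector $(x,\nu)$ of $S$ with eigenvalue $\mu$ satisfies

$$
(A+A^{-1}+A^{-1}GQ)x=(\mu+\mu^{-1})x,\qquad \nu=AG^{-1}(A-\mu^{-1}I)x .
$$

When the spectrum is simple, the invertible matrix $\Gamma$ is therefore diagonal. With $\hat A=U_{11}^{-1}AU_{11}$,

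$$
\Gamma\Omega=-I-(\hat A-\Lambda^{-1})^{-1}(\Lambda^{-1}-\Lambda).
$$

At $L=0$, the numbers $\vartheta_j=\lambda_j+\lambda_j^{-1}=a_j+(1+\gamma_j)/a_j$ vary independently with $\phi$. So (R1) holds there for generic $\phi$, and

$$
(\Gamma\Omega)_{jj}=-\frac{a_j-\lambda_j}{a_j-\lambda_j^{-1}}\ne0 .
$$

Near such a point, normalize $U_{11}$ to have unit diagonal. All quantities are then analytic in the weights. It remains to show that no off-diagonal entry of $U_{11}$ or of $(\hat A-\Lambda^{-1})^{-1}$ vanishes identically.

Given two vertices, relabel a path between them as $1,\dots,r$. Give its edges weight $\epsilon$ and all other edges weight zero. The entries $(k,l)$ of $U_{11}^{\pm1}$ are $\mathcal O(\epsilon^{|k-l|})$. For $k<l\le r$, the tridiagonal eigenvector equations give the leading terms

$$
(U_{11})_{kl}\sim\epsilon^{l-k}\prod_{i=k}^{l-1}\frac{-\gamma_i/a_i}{\vartheta_l-\vartheta_i},\qquad (U_{11}^{-1})_{kl}\sim\epsilon^{l-k}\prod_{i=k}^{l-1}\frac{-\gamma_i/a_i}{\vartheta_k-\vartheta_{i+1}} .
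$$

In particular, $(U_{11})_{1r}\not\equiv0$.

Expand $(\hat A-\Lambda^{-1})^{-1}$ in a Neumann series about its diagonal value at $\epsilon=0$. The coefficient of $\epsilon^{r-1}$ in entry $(1,r)$ is a sum over increasing chains from $1$ to $r$. After division by $\prod_{i<r}(-\gamma_i/a_i)$, it is a rational function of $\lambda_1,\dots,\lambda_r$.

Only the one-step chain, which contains $\hat A_{1r}$, has $\vartheta_1-\vartheta_r$ in a denominator. The corresponding residue of the normalized leading coefficient of $\hat A_{1r}$ is

$$
(a_r-a_1)\prod_{1<i<r}(\vartheta_1-\vartheta_i)^{-1}\ne0 .
$$

The rational function is thus nonzero. Hence regular positive weights exist, and almost all weights are regular.

By Theorem 1, any competing model is equivalent to the true one. Since $T$ commutes with $A$ and $CT=C$, one has $T^{-1}=\operatorname{diag}(s)$ with $s_1=1$. Therefore

$$
L'+I=\alpha\operatorname{diag}(s)(L+I)\operatorname{diag}(s).
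$$

The signs of the off-diagonal entries and connectedness give $s_j>0$ for all $j$. The row sums give $\alpha s_j\big((Ls)_j+s_j\big)=1$. At a largest and a smallest entry of $s$, this implies $\alpha s_{\max}^2\le1\le\alpha s_{\min}^2$. Thus $T=I$ and $\alpha=1$. The translation in (7) is zero, because $1$ is not an eigenvalue of $A$. ∎

## 6 Examples

Both examples are analytical.

### 6.1 Vehicle on a lever

The linearization of the vehicle-on-a-lever system in [1] is

$$
\ddot x_1=\frac{u_1}{m_1}-gx_2,\qquad \ddot x_2=\frac{12(u_2-m_1gx_1)}{m_2l^2}.
$$

It is controllable, and it is observable from the displacement $x_1$. Its eigenvalues are $\pm\omega$ and $\pm\mathrm i\omega$, where $\omega^4=12m_1g^2/(m_2l^2)$. Zero-order-hold sampling with period $\delta$ preserves both properties, and the rank of the input matrix, when $\sin\omega\delta\ne0$.

Let $K\ge K_4$ and let $W$ be positive definite. By Corollary 1, for almost all positive definite weights, the moments of the noisy displacement determine the four-dimensional target, $W$, and $(Q,R)$ up to scale. Neither input needs to be measured, nor any of the other three states.

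### 6.2 Failure without process noise

**Proposition 2.** Fix a plant allowed by Assumptions 1 and 2, with $m=1$ and $p(p+1)>4n$. Let $W=0$, $d=0$ and $K\ge2n$. For almost every $(Q,R)$, a continuum of pairwise nonproportional weights generates the same output process, with the same plant and suitably transformed initial states.

*Proof.* Here $y_{K+1-t}=c_tx_{K+1}+v_{K+1-t}$ and $x_0=X_{K+1}x_{K+1}$. Two weight pairs are therefore indistinguishable if their matrices $[c_t]_{t=0}^{K+1}$ have the same column space.

Near regular weights, choose $U$ holomorphically so that $CU_{11}=[1\ \cdots\ 1]$. By (10), the column space depends only on $\lambda$, $CU_{12}$ and $\Omega$. It is unchanged when the last two are scaled by reciprocal factors. The map from weights to column spaces thus has rank at most $n(n+1)/2+2n-1$.

At points of maximal rank, its level sets have dimension at least $p(p+1)/2-2n+1\ge2$. Scaling of the cost accounts for only one of these dimensions. ∎

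For example, take an observable, fully actuated plant of order at least four, with invertible $A$ and one sensor. Its weights are generically unidentifiable when $W=0$. By Corollary 1, at horizon $K_n$ they are generically identifiable up to scale for every positive definite $W$, however small.

## 7 Conclusions

For generic weights and a sufficiently long horizon, process noise allows one noisy output to determine a finite-horizon LQT model satisfying Assumptions 1–3. Among models of no larger order, only the choice of coordinates and the scale of the cost remain free. For almost every model with a known number of inputs, a horizon quadratic in the order is enough.

The horizon bounds are not claimed to be sharp, and it remains open whether a horizon linear in $n$ suffices generically. The constant in (18) is not estimated here and may be large. No efficient method for the global minimization in Algorithm 1 is given. Singular state weights, and experts that must estimate their own state, are not covered.
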